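# ON THE AUBIN PROPERTY OF NONDEGENERATE CRITICAL POINTS OF SECOND-ORDER CONE PROGRAMS: A PROOF BY INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a nondegenerate local solution of a second-order cone program with $C^2$ data, three properties are equivalent: the Aubin property of the critical point map, the strong second-order sufficient condition, and strong regularity of the KKT system. Outrata and Ramírez obtained this when at most one block violates strict complementarity, a restriction removed by later authors. We give a short proof of the unrestricted result, which follows one eigenvalue of a symmetric matrix along a piecewise linear path. The eigenvalue is nonnegative at the start by optimality, it cannot vanish because of the Aubin property, and its positivity at the end yields the second-order condition. At KKT pairs that need not be optimal, the same argument characterizes strong regularity by the inertia of two matrices.

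**Key words.** second-order cone programming, Aubin property, strong regularity, strong second-order sufficient condition, nondegeneracy, inertia

**AMS subject classifications.** 90C31, 90C46, 49J53

## 1. Introduction.

Dontchev and Rockafellar [5] showed that the canonically perturbed Karush–Kuhn–Tucker (KKT) system of a nonlinear program with $C^2$ data has the Aubin property exactly when it is strongly regular in the sense of Robinson [16]. Their proof depends on polyhedrality. We consider the nonpolyhedral *second-order cone program*

$$\text{(SOCP)}\qquad \operatorname*{Min}_{x\in\mathbb R^n} f(x);\quad g(x)=(g^1(x),\dots,g^J(x))\in\mathcal Q:=\prod_{j=1}^J Q_{m_j+1}\subset\mathbb R^r,$$

where $f$ and $g$ are twice continuously differentiable and $Q_{m+1}:=\{(s_0,\bar s)\in\mathbb R\times\mathbb R^m: s_0\ge\|\bar s\|\}$. Its *critical point map* is

$$S(\eta):=\{x:\ \eta\in Df(x)+Dg(x)^\top N_{\mathcal Q}(g(x))\}.$$

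Bonnans and Ramírez [1] proved that, at a local solution, strong regularity amounts to nondegeneracy together with the strong second-order sufficient condition (SSOSC). Outrata and Ramírez [14, Theorems 21 and 26] added two equivalent statements: nondegeneracy with the Aubin property of $S$, and nondegeneracy with a coderivative condition. Their proof, completed in [13], uses the S-lemma and allows at most one block to violate strict complementarity.

Chen, Chen, Sun, and Zhu [3] removed this restriction. They combine a reduction procedure, the full formula of [15] for the coderivative of the projection onto $Q_{m+1}$, a lemma of alternatives on cones, and a description of positive definiteness by polar cones. Semidefinite programs are treated in [2]. Ma and Sun [10] then proved the equivalence of the Aubin property and strong regularity for generalized equations over all $C^2$-cone reducible sets, without optimality. Their tools are a new index theorem and the homological inverse mapping theorem, which rests on the Černavskiĭ–Väisälä theory of discrete open maps. Related criteria for composite problems are given in [7].

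We prove the theorem of [14], with no restriction on the blocks, from two observations:

(i) The coderivative condition controls the kernel of a *symmetric* matrix $M(V)$, where $V$ stands for a derivative of the projection onto $\mathcal Q$.

(ii) The smallest and the largest limiting Jacobian of this projection are joined by an explicit path that lies in the coderivative *up to a sign*. A kernel vector can be replaced by its negative, so the sign does no harm.

Thus no eigenvalue of $M(V)$ can cross zero along the path, and the difficult implication follows from the intermediate value theorem. No S-lemma, theorem of alternatives, or degree theory is needed. We use no result of [1, 3, 10, 14, 15]; the nonsmooth analysis we rely on is listed in section 2.1. Unlike the argument of [10], ours depends on the symmetry of the Hessian.

Several ingredients are borrowed. Comparing determinants and inertia of restricted Hessians is classical in nonlinear programming [9, 8]. The two extreme Jacobians appear, for semidefinite programs, in [6]. The coderivative elements in Lemma 2 can be read off from [15], and Lemma 4(a) is a compressed form of the reduction in [14]. The passage from SSOSC to strong regularity through Clarke's Jacobian follows [18, 19]. What appears to be new is the path and the eigenvalue argument along it.

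Section 2 contains the definitions and the construction of the path. The main result, Theorem 6, is proved in section 3. Section 4 treats KKT pairs that need not be optimal, and section 5 concludes.

We write $\operatorname{Sp}$, $\operatorname{lin}$, $\operatorname{rge}$, and $\operatorname{Gr}$ for span, lineality space, range, and graph, and $T_\Omega$ for the tangent cone to $\Omega$. Gradients are columns, $\lambda^+:=\max\{\lambda,0\}$, and $\preceq$ is the semidefinite order on symmetric matrices. The projection onto $\mathcal Q$, or onto a single block, is denoted by $P$.

## 2. Preliminaries.

### 2.1. Nonsmooth analysis.

Let $N_\Omega$ denote the limiting normal cone to $\Omega$. The *coderivative* of a multifunction $F$ is

$$D^*F(x,\eta)(b):=\{p:(p,-b)\in N_{\operatorname{Gr}F}(x,\eta)\},$$

where $\eta$ is omitted if $F$ is single-valued. The inverse $F^{-1}$ has the *Aubin property* around $(\bar\eta,\bar x)$ if, for some $\kappa>0$,

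$$\operatorname{dist}(x,F^{-1}(\eta'))\le\kappa\|\eta-\eta'\|$$

whenever $\eta,\eta'$ are near $\bar\eta$ and $x\in F^{-1}(\eta)$ is near $\bar x$. It has a *single-valued Lipschitz localization* there if, near this point, its graph is that of a Lipschitz function defined on a neighborhood of $\bar\eta$.

We use the elementary rules for products of sets, invertible linear changes of variables, and addition of a smooth map [17]. For a locally Lipschitz $F$, let $\bar\partial_BF(z)$ be the set of limits of Jacobians $DF(u)$ as $u\to z$. By the definitions, the set of triples $(z,b,p)$ with $p\in D^*F(z)(b)$ is closed, and

$$\langle b,F(u)-F(z)\rangle\ge\langle p,u-z\rangle+o(\|u-z\|)\quad\Longrightarrow\quad p\in D^*F(z)(b).\tag{2.1}$$

Consequently,

$$V^\top b\in D^*F(z)(b)\qquad\text{for all }V\in\bar\partial_BF(z)\text{ and all }b.\tag{2.2}$$

Three standard theorems will be quoted.

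*Mordukhovich criterion* [11, Theorem 4.10], [17, Theorem 9.40]. Let $\operatorname{Gr}F$ be locally closed at its point $(\bar x,\bar\eta)$. Then $F^{-1}$ has the Aubin property around $(\bar\eta,\bar x)$ if and only if $0\in D^*F(\bar x,\bar\eta)(v)$ implies $v=0$.

*Clarke's inverse function theorem* [4]. If $F:\mathbb R^k\to\mathbb R^k$ is locally Lipschitz and every matrix in $\operatorname{conv}\bar\partial_BF(z)$ is nonsingular, then $F^{-1}$ has a single-valued Lipschitz localization around $(F(z),z)$.

*Full-rank chain rule* [12, Theorem 3.4]. Let $\Omega=\phi^{-1}(\mathcal C)$ near $\bar x\in\Omega$, where $\mathcal C$ is closed and convex, $\phi$ is $C^2$, and $G:=D\phi(\bar x)$ is surjective. Then $N_\Omega(x)=D\phi(x)^\top N_{\mathcal C}(\phi(x))$ near $\bar x$, and for $\nu\in N_{\mathcal C}(\phi(\bar x))$,

$$D^*N_\Omega(\bar x,G^\top\nu)(v)=D^2\langle\nu,\phi\rangle(\bar x)v+G^\top D^*N_{\mathcal C}(\phi(\bar x),\nu)(Gv).\tag{2.3}$$

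### 2.2. Optimality conditions and strong regularity.

Put $L(x,y):=f(x)-\langle y,g(x)\rangle$. Throughout, $(x^*,y^*)$ is a *KKT pair*, that is, $D_xL(x^*,y^*)=0$ and $-y^*\in N_{\mathcal Q}(g(x^*))$. We abbreviate

$$s:=g(x^*),\quad z^*:=s-y^*,\quad A:=Dg(x^*),\quad H:=D^2_{xx}L(x^*,y^*),\quad K:=T_{\mathcal Q}(s)\cap(y^*)^\perp.$$

Then $P(z^*)=s$, and the critical cone is $C(x^*)=\{v:Av\in K\}$. Let $\mathcal B$ be the set of blocks $j$ for which $s^j$ is a nonzero boundary point of $Q_{m_j+1}$. With $R:=\operatorname{diag}(1,-1,\dots,-1)$ of the appropriate size, define

$$Q_0(v):=\langle Hv,v\rangle-\sum_{j\in\mathcal B}\frac{y_0^{*j}}{s_0^j}\,\langle R(Av)^j,(Av)^j\rangle .$$

**Definition 1.** The point $x^*$ is *nondegenerate* if $\operatorname{rge}A+\operatorname{lin}T_{\mathcal Q}(s)=\mathbb R^r$. The *SSOSC* holds if $Q_0(v)>0$ for all nonzero $v\in\operatorname{Sp}C(x^*)$. The KKT system is *strongly regular* at $(x^*,y^*)$ if

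$$\Sigma(\delta_1,\delta_2):=\{(x,y):\ \delta_1=H(x-x^*)-A^\top(y-y^*),\ \ \delta_2\in s+A(x-x^*)+N_{\mathcal Q}(y)\}$$

has a single-valued Lipschitz localization around $(0,0,x^*,y^*)$.

The coderivative condition of [14, Theorems 20 and 24] concerns the system

$$0=Hv+A^\top(b-Av),\qquad -Av\in D^*P(z^*)(-b)\tag{2.4}$$

in the unknowns $(v,b)\in\mathbb R^n\times\mathbb R^r$.

### 2.3. A path of matrices.

Consider one block $Q_{m+1}$ with $m\ge1$. Every $z\in\mathbb R^{m+1}$ has the spectral decomposition $z=\lambda_1e_1+\lambda_2e_2$, where

$$\lambda_i=\frac{z_0+(-1)^i\|\bar z\|}{\sqrt2},\qquad e_i=\frac{(1,(-1)^iw)}{\sqrt2},$$

and $w=\bar z/\|\bar z\|$ (any unit vector if $\bar z=0$). One has $P(z)=\lambda_1^+e_1+\lambda_2^+e_2$. Let $\Pi:=I-e_1e_1^\top-e_2e_2^\top$. Where $\bar z\ne0$, the $\lambda_i$ and $e_i$ are smooth functions of $z$, and

$$D\lambda_i=e_i,\qquad D(\lambda_2e_2)=e_2e_2^\top+\beta\Pi,\qquad\text{with }\beta:=\frac{\lambda_2}{\lambda_2-\lambda_1}.\tag{2.5}$$

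Define $W(t)$, $0\le t\le3$, by linear interpolation between

$$W(0)=0,\qquad W(1)=e_2e_2^\top,\qquad W(2)=e_2e_2^\top+\Pi,\qquad W(3)=I.$$

This path is nondecreasing for $\preceq$. Table 2.1 assigns an interval $[t^-,t^+]$ to each position of $z$. It also lists $s=P(z)$, $y=s-z$, and the corresponding block of $K$.

**Table 2.1.** *The six positions of a block.*

| Case | Signs of $\lambda_1,\lambda_2$ | $s$ | $y$ | Block of $K$ | $t^-$ | $t^+$ |
|---|---|---|---|---|---|---|
| 1 | $-,-$ | $0$ | $-z$ | $\{0\}$ | $0$ | $0$ |
| 2 | $-,0$ | $0$ | $-\lambda_1e_1$ | $\mathbb R_+e_2$ | $0$ | $1$ |
| 3 | $-,+$ | $\lambda_2e_2$ | $-\lambda_1e_1$ | $e_1^\perp$ | $1+\beta$ | $1+\beta$ |
| 4 | $0,+$ | $\lambda_2e_2$ | $0$ | $\{d:\langle d,e_1\rangle\ge0\}$ | $2$ | $3$ |
| 5 | $+,+$ | $z$ | $0$ | $\mathbb R^{m+1}$ | $3$ | $3$ |
| 6 | $0,0$ | $0$ | $0$ | $Q_{m+1}$ | $0$ | $3$ |

Apply this to each block of $z^*$, and let $V^\pm$ be the block diagonal matrices with blocks $W^j(t_j^\pm)$. The table shows that

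$$\operatorname{rge}V^-=\operatorname{lin}K=\operatorname{lin}T_{\mathcal Q}(s),\qquad \operatorname{rge}V^+=\operatorname{Sp}K.\tag{2.6}$$

Let $\mathcal V$ be the path from $V^-$ to $V^+$ obtained by raising $t_j$ from $t_j^-$ to $t_j^+$ for $j=1,\dots,J$, **one block at a time**. Every $V\in\mathcal V$ satisfies $0\preceq V^-\preceq V\preceq V^+$.

**Lemma 2.**

(a) *Both $V^-$ and $V^+$ belong to $\bar\partial_BP(z^*)$. Every $V\in\bar\partial_BP(z^*)$ is symmetric and satisfies $V^-\preceq V\preceq V^+$.*

(b) *For every $V\in\mathcal V$ and $b\in\mathbb R^r$ there is $\sigma\in\{-1,1\}$ such that $\sigma Vb\in D^*P(z^*)(\sigma b)$.*

*Proof.* Both $\bar\partial_BP$ and $D^*P$ are computed blockwise. All blocks of $V\in\mathcal V$, with at most one exception, are at an end of their interval. By (a) and (2.2), these blocks satisfy the inclusion in (b) for either sign, so the exceptional block is free to choose $\sigma$. It therefore suffices to treat a single block $z$.

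*Cases 1, 3, and 5.* Here $P$ is smooth near $z$, and $DP(z)=V^-=V^+$; in Case 3 this is (2.5).

*Cases 2 and 4.* Let $i$ be the index with $\lambda_i(z)=0$. For $u$ near $z$,

$$P(u)=P_0(u)+\lambda_i(u)^+e_i(u),$$

where $P_0=0$ in Case 2 and $P_0=\lambda_2e_2$ in Case 4. By (2.5), $DP_0(z)=V^-$ and $D(\lambda_ie_i)(z)=e_ie_i^\top=V^+-V^-$. Hence $\bar\partial_BP(z)=\{V^-,V^+\}$, which gives (a).

For (b), write $V=V^-+\theta e_ie_i^\top$ with $\theta\in[0,1]$. After a change of sign we may assume $\langle b,e_i\rangle\ge0$, where $e_i=e_i(z)$. Since $\lambda^+\ge\theta\lambda$ for all real $\lambda$,

$$\lambda_i(u)^+\langle b,e_i(u)\rangle=\lambda_i(u)^+\langle b,e_i\rangle+o(\|u-z\|)\ge\theta\langle b,e_i\rangle\langle e_i,u-z\rangle+o(\|u-z\|).$$

Thus $Vb\in D^*P(z)(b)$ by (2.1).

*Case 6.* Every Jacobian of $P$ is symmetric and lies between $0$ and $I$. These two values are taken on the interiors of $-Q_{m+1}$ and $Q_{m+1}$, which gives (a).

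For (b), consider the points $\varepsilon(\beta e_2-(1-\beta)e_1)$ with $\varepsilon>0$ and $\beta\in[0,1]$. They all have the same path $W$. They fall under Case 2 for $\beta=0$, Case 3 for $0<\beta<1$, and Case 4 for $\beta=1$. Their intervals $[0,1]$, $\{1+\beta\}$, and $[2,3]$ cover $[0,3]$. Apply (b) at these points, where the sign does not depend on $\varepsilon$, and let $\varepsilon\downarrow0$. □

Scalar blocks ($m=0$, $P(z)=z^+$) are covered as well. Put $W(t)=t/3$ and use Case 1, 6, or 5 according as $z$ is negative, zero, or positive. For $z=0$ the argument of Case 2 applies, with $\lambda_i(u)=u$ and $e_i=1$.

## 3. Aubin property and SSOSC.

For a symmetric $V\succeq0$, define the symmetric matrix

$$M(V):=\begin{pmatrix}H-A^\top A&A^\top\\ A&-V\end{pmatrix}.$$

Its kernel consists of the pairs $(v,b)$ that satisfy the first relation in (2.4) and $Av=Vb$. Its quadratic form is

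$$\varphi_V(v,b)=\langle Hv,v\rangle-\|Av\|^2+2\langle Av,b\rangle-\langle Vb,b\rangle .$$

Put $q_V(v):=\sup_b\varphi_V(v,b)$, which is nonincreasing in $V$. Since $\varphi_V(v,\cdot)$ is concave,

$$q_V(v)=\varphi_V(v,b)\ \text{ if }Av=Vb,\qquad q_V(v)=+\infty\ \text{ if }Av\notin\operatorname{rge}V.\tag{3.1}$$

The next three lemmas restate the conditions of the theorem in terms of $M(V)$ and (2.4).

**Lemma 3.**

(a) *The point $x^*$ is nondegenerate if and only if $\ker A^\top\cap\ker V^-=\{0\}$. In that case, for $V\succeq V^-$, the only vector of the form $(0,b)$ in $\ker M(V)$ is zero.*

(b) *For $V\in\{V^-,V^+\}$ and $Av\in\operatorname{rge}V$, one has $q_V(v)=Q_0(v)$.*

(c) *If $x^*$ is nondegenerate, then SSOSC holds if and only if $q_{V^+}(v)>0$ for all $v\ne0$.*

*Proof.* (a) Take orthogonal complements in the definition of nondegeneracy and use (2.6). For the second claim, note that $Vb=0$ and $0\preceq V^-\preceq V$ imply $V^-b=0$.

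(b) Let $d=Av=Vb$. By (3.1), $q_V(v)-\langle Hv,v\rangle=\langle d,b\rangle-\|d\|^2$. Outside Case 3, the block of $V$ is an orthogonal projection and contributes zero to this difference. Such a block contributes zero to the sum in $Q_0$ as well.

In Case 3 the block is $e_2e_2^\top+\beta\Pi$, and its contribution is $(1/\beta-1)\|\Pi d^j\|^2$. Here $1/\beta-1=-\lambda_1/\lambda_2=y_0^{*j}/s_0^j$. Moreover, $\|\Pi d^j\|^2=-\langle Rd^j,d^j\rangle$, because $d^j\perp e_1$ and $R=e_1e_2^\top+e_2e_1^\top-\Pi$.

(c) By (b), (3.1), and (2.6), it suffices to show that $\{v:Av\in K-K\}=\operatorname{Sp}C(x^*)$. The inclusion $\supset$ is clear. Let $Av=d_1-d_2$ with $d_1,d_2\in K$. By nondegeneracy, $d_2=Au+\ell$ for some $u$ and some $\ell\in\operatorname{lin}K$. Then $Au=d_2-\ell$ and $A(v+u)=d_1-\ell$ lie in $K$, so $u$ and $v+u$ lie in $C(x^*)$. □

**Lemma 4.** *Let $x^*$ be nondegenerate.*

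(a) *The map $S$ has the Aubin property around $(0,x^*)$ if and only if $v=0$ in every solution of (2.4).*

(b) *If $x^*$ is a local solution of SOCP, then $q_{V^-}\ge0$.*

*Proof.* Let $h(u)$ have the components $u^j$ for the blocks with $s^j=0$, and $\frac12\langle Ru^j,u^j\rangle$ for $j\in\mathcal B$. Let $\mathcal C$ be the corresponding product of cones $Q_{m_j+1}$ and $\mathbb R_+$. Then $h(s)=0$, $\mathcal Q=h^{-1}(\mathcal C)$ near $s$, and $Dh(s)$ is surjective with kernel $\operatorname{lin}T_{\mathcal Q}(s)$. By nondegeneracy, $D(h\circ g)(x^*)$ is surjective too.

Define $\nu\in N_{\mathcal C}(0)$ by $\nu^j=-y^{*j}$ if $s^j=0$, and $\nu^j=-y_0^{*j}/s_0^j$ if $j\in\mathcal B$. Then $Dh(s)^\top\nu=-y^*$, and so

$$D^2\langle\nu,h\circ g\rangle(x^*)=-D^2\langle y^*,g\rangle(x^*)+A^\top D^2\langle\nu,h\rangle(s)A.\tag{3.2}$$

(a) Let $\Gamma:=g^{-1}(\mathcal Q)$, and apply the full-rank chain rule to both $h\circ g$ and $h$. Its first-order part gives $S^{-1}=Df+N_\Gamma$ near $x^*$. Comparing the two instances of (2.3) by means of (3.2) gives

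$$D^*N_\Gamma(x^*,-A^\top y^*)(v)=-D^2\langle y^*,g\rangle(x^*)v+A^\top D^*N_{\mathcal Q}(s,-y^*)(Av).$$

By the Mordukhovich criterion, the Aubin property therefore holds if and only if

$$Hv+A^\top p=0,\quad p\in D^*N_{\mathcal Q}(s,-y^*)(Av)\qquad\Longrightarrow\qquad v=0.$$

The linear bijection $(a,c)\mapsto(a+c,a)$ maps $\operatorname{Gr}N_{\mathcal Q}$ onto $\operatorname{Gr}P$. Hence the inclusion for $p$ is equivalent to $-Av\in D^*P(z^*)(-p-Av)$. Put $b=p+Av$ to obtain (2.4).

(b) The point $x^*$ locally minimizes $f$ under the full-rank equality constraint $h(g(x))=0$, with multiplier $\nu$. The tangent space of this constraint is $\{v:Av\in\operatorname{rge}V^-\}$. By (3.2), the Hessian of $f+\langle\nu,h\circ g\rangle$ at $x^*$ has the quadratic form $Q_0$. The classical second-order necessary condition gives $Q_0\ge0$ on the tangent space. Conclude by Lemma 3(b) and (3.1). □

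**Lemma 5.**

(a) *If $M(V)$ is nonsingular whenever $V^-\preceq V\preceq V^+$, then the KKT system is strongly regular at $(x^*,y^*)$.*

(b) *If it is strongly regular there, then $(0,0)$ is the only solution of (2.4), and $x^*$ is nondegenerate.*

*Proof.* Define

$$\Phi(v,u):=\big((H-A^\top A)v+A^\top(u-z^*),\ \ s+Av-P(u)\big).$$

In the definition of $\Sigma$, put $v=x-x^*$, $a=s+Av-\delta_2$, and $u=a-y$. Since $\mathcal Q$ is self-dual, the inclusion $-a\in N_{\mathcal Q}(y)$ is equivalent to $-y\in N_{\mathcal Q}(a)$, that is, to $a=P(u)$. Therefore

$$(x,y)\in\Sigma(\delta_1,\delta_2)\iff\Phi(v,u)=(\delta_1-A^\top\delta_2,\ \delta_2).$$

This change of variables is affine and invertible, and it sends parameters to parameters. So strong regularity means that $\Phi^{-1}$ has a single-valued Lipschitz localization around $(0,(0,z^*))$.

(a) The Jacobians of $\Phi$ are the matrices $M(DP(u))$. Apply Lemma 2(a) and Clarke's theorem.

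(b) The map $\Phi^{-1}$ has the Aubin property, and

$$D^*\Phi(0,z^*)(v,b)=\{(Hv+A^\top(b-Av),\ Av+p):\ p\in D^*P(z^*)(-b)\}.$$

This set contains zero exactly when $(v,b)$ solves (2.4), so the Mordukhovich criterion gives the first claim. If $A^\top b=0$ and $V^-b=0$, then $(0,b)$ solves (2.4) by Lemma 2(a) and (2.2). Thus $b=0$, and Lemma 3(a) gives nondegeneracy. □

We come to the main result. No assumption is made on the positions of the blocks.

**Theorem 6.** *Let $x^*$ be a local solution of SOCP with Lagrange multiplier $y^*$. The following are equivalent:*

(i) *$x^*$ is nondegenerate and SSOSC holds at $(x^*,y^*)$;*

(ii) *the KKT system is strongly regular at $(x^*,y^*)$;*

(iii) *$x^*$ is nondegenerate and $S$ has the Aubin property around $(0,x^*)$;*

(iv) *$x^*$ is nondegenerate and $v=0$ in every solution $(v,b)$ of (2.4).*

*Proof.* Lemma 5(b) gives (ii) ⇒ (iv), and Lemma 4(a) gives (iii) ⇔ (iv).

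(i) ⇒ (ii). Let $V^-\preceq V\preceq V^+$ and $(v,b)\in\ker M(V)$. By (3.1),

$$q_{V^+}(v)\le q_V(v)=\varphi_V(v,b)=0.$$

Hence $v=0$ by Lemma 3(c), and $b=0$ by Lemma 3(a). Now apply Lemma 5(a).

(iv) ⇒ (i). Let $\mu(V)$ be the $n$th largest eigenvalue of $M(V)$, which is continuous in $V$.

*Step 1: $M(V)$ is nonsingular for every $V\in\mathcal V$.* Let $(v,b)\in\ker M(V)$. By Lemma 2(b), after replacing $(v,b)$ with $(-v,-b)$ if necessary,

$$-Av=-Vb\in D^*P(z^*)(-b).$$

So $(v,b)$ solves (2.4). Then $v=0$ by (iv), and $b=0$ by Lemma 3(a).

*Step 2: $\mu(V^-)\ge0$.* The subspace $\{(v,b):Av=V^-b\}$ has dimension at least $n$. On it, $\varphi_{V^-}(v,b)=q_{V^-}(v)\ge0$ by (3.1) and Lemma 4(b). The Courant–Fischer theorem gives the claim.

*Step 3: SSOSC holds.* By Steps 1 and 2 and the intermediate value theorem, $\mu(V^+)>0$. So $\varphi_{V^+}$ is positive definite on some $n$-dimensional subspace $X$. Since $\varphi_{V^+}(0,b)\le0$ for all $b$, the map $(v,b)\mapsto v$ is injective on $X$, and hence maps $X$ onto $\mathbb R^n$. Every $v\ne0$ thus has some $b$ with $\varphi_{V^+}(v,b)>0$. Therefore $q_{V^+}(v)>0$, and Lemma 3(c) gives SSOSC. □

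*Remark 7.* Step 1 has only one sign at its disposal, which is why the blocks move one at a time. Each block then passes on the same inertia to the next, so the number of blocks violating strict complementarity plays no role.

## 4. Extension to arbitrary KKT pairs.

In the proof of Theorem 6, optimality entered only in Step 2. Without it, the path still shows that the inertia at the two ends is the same. This recovers, for SOCP, the equivalence without optimality due to Ma and Sun [10], and it adds a finite test.

**Theorem 8.** *At any KKT pair $(x^*,y^*)$ of SOCP, each of the statements* (ii), (iii), *and* (iv) *of Theorem 6 is equivalent to*

(v) *$M(V^-)$ and $M(V^+)$ are nonsingular and have the same number of negative eigenvalues.*

*Proof.* The implications (ii) ⇒ (iv) ⇔ (iii) hold as before. Step 1 and the continuity of eigenvalues give (iv) ⇒ (v).

Assume (v), and let $V^-\preceq V\preceq V^+$. Then $M(V^+)\preceq M(V)\preceq M(V^-)$. For each $k$, the $k$th eigenvalue of $M(V)$ therefore lies between two nonzero numbers of the same sign. So $M(V)$ is nonsingular, and Lemma 5(a) gives (ii). □

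As an illustration, take the example at the end of [14, section 4]. There $\mathcal Q=Q_3\times Q_3$, $A=I$, both blocks are in Case 4, and $\langle Hv,v\rangle=\|v\|^2+2\xi v^1_0v^2_0$ with $\xi>0$. For $V\in\{V^-,V^+\}$, put $v_1=Vv$ and $v_2=v-v_1$. Then

$$\varphi_V(v,b)=\langle Hv_1,v_1\rangle-\|v_1-Vb\|^2+2\big\langle v_2,\ b+Hv_1+\tfrac12(H-I)v_2\big\rangle .$$

So (v) asks that the restrictions of the form $H$ to $\operatorname{rge}V^-$ and $\operatorname{rge}V^+$ be nonsingular, with equally many negative eigenvalues. Apart from the eigenvalue $1$, their eigenvalues are $1\pm\xi/2$ and $1\pm\xi$, respectively. Hence (v) holds exactly when $\xi<1$ or $\xi>2$, which is the range found in [14] for the Aubin property.

By Theorem 8, strong regularity holds on the same range. The contrary entry for $\xi>2$ in [14, Table 4.1] was inferred from the failure of SSOSC, which characterizes strong regularity only at local solutions.

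## 5. Conclusions.

At a nondegenerate local solution of SOCP, the second-order necessary condition gives the sign of one eigenvalue of $M(V^-)$, and SSOSC follows from the sign of the same eigenvalue of $M(V^+)$. The Aubin property keeps $M(V)$ nonsingular along a path between the two. This proves the theorem of [14] for any number of blocks in any position. For other cones, the main thing to establish would be an analogue of Lemma 2, which we have not pursued.
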